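# Robust Collaborative Learning on Stored Data: The Price of Faults and of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

With $f$ faulty machines out of $n$, robust variants of distributed SGD use $1+f$ times more samples than their fault-free counterpart, and this linear overhead is conjectured to be necessary. We determine the minimax error of smooth non-convex learning when each machine stores $m$ i.i.d. data points that the adversary can read. Suppose that each correct machine must succeed with probability $1-\beta$. In the noise-dominated regime, and up to logarithmic factors, the best achievable squared gradient norm is
$$\sqrt{\frac{L\Delta\sigma^2}{m\,n_{\rm eff}}},\qquad n_{\rm eff}=1+\frac{n}{1+f/\beta}.$$
The lower bound covers *every* protocol, including those that pool the raw data, and the faulty machines only need to poison their datasets. At constant confidence, the linear overhead is therefore an information-theoretic necessity in this model. Moreover, confidence cannot be boosted. With one faulty machine and $\beta\le 1/n$, no protocol beats training alone by more than logarithmic factors. A simple asynchronous algorithm attains the bound for every $f<n$.

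## 1 Introduction

In collaborative learning, $n$ machines (or *nodes*) combine their datasets to obtain a better model than any of them could train separately. Given a loss $q:\mathbb R^d\times\mathcal X\to\mathbb R$ and a data distribution $\mathcal D$, each node seeks an approximate critical point of
$$Q(\theta):=\mathbb E_{x\sim\mathcal D}[q(\theta,x)].$$

**Collaboration without faults.** Let $L$ be the smoothness of $Q$, $\Delta$ its initial gap, and $\sigma^2$ the variance of the stochastic gradients. With $m$ samples per node, SGD reaches a squared gradient norm of order $\sqrt{L\Delta\sigma^2/(nm)}$ (Ghadimi & Lan, 2013). Collaboration thus divides by $n$ the amount of data that each node needs.

**Robustness issue.** When $f$ nodes behave arbitrarily, part of this gain is lost. Farhadkhani et al. (2023) show that their algorithm MoNNA replaces $1/n$ by $(1+f)/n$ in an asynchronous peer-to-peer system. Following Karimireddy et al. (2021), they conjecture that this overhead is tight. Is it a limitation of gradient aggregation, or does the data itself not support a better model? And what does it cost to make failures rare?

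**Stored data.** We answer both questions for nodes that hold their datasets before training starts, against an adversary that knows the state of the system. This is the statistical model of Chen et al. (2017) and Yin et al. (2018). The adversary is stronger than in the analysis of MoNNA, where it cannot foresee future samples.

**Table 1.** Known results on the overhead of robustness.

| Result | Data | Scope | Overhead |
|---|---|---|---|
| Farhadkhani et al. (2023) | fresh | MoNNA, $n\ge 11f$, in expectation | $O(1+f)$ |
| Shi et al. (2025) | fresh | span methods with a worst-case robust aggregator | $\Omega(1+f)$ |
| **This paper** | stored | **all protocols, all $f<n$, confidence $1-\beta$** | $\tilde\Theta(\min\{n,\,1+f/\beta\})$ |

### 1.1 Prior Work

Existing lower bounds are of two kinds. The first kind restricts the algorithm. Arjevani et al. (2023) show that SGD is optimal among fault-free methods that query a gradient oracle. Shi et al. (2025) obtain the linear overhead for methods that see the gradients only through an adversarially chosen robust aggregator. Neither result applies to a learner that inspects the data.

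The second kind reduces learning to mean estimation (Yin et al., 2018; Karimireddy et al., 2022). Such bounds do not contain the non-convex factor $L\Delta$. They also cannot reveal a polynomial cost of confidence, since a median of means pays only $\log(1/\beta)$.

Foster et al. (2019) study learners with unrestricted access to the sample losses, in the convex and fault-free case. Farhadkhani et al. (2024) and Boudou et al. (2025) compare data poisoning with Byzantine behavior for first-order methods.

### 1.2 Contributions

**Theoretical results.** We characterize the minimax error jointly in $n$, $f$, $m$ and $\beta$ (Theorems 1 and 2). This has three consequences.

1. At constant confidence, every protocol pays the overhead $1+f$, up to logarithms.
2. The overhead grows as $f/\beta$, instead of $f+\log(1/\beta)$. For $\beta\le f/n$, collaboration brings no polynomial benefit.
3. A trusted server with no data of its own fails, with probability $\Omega(f/n)$, to reach any non-trivial accuracy (Theorem 3).

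**An undetectable attack.** The faulty nodes draw their data from the posterior predictive distribution given the correct data. The pooled dataset then has exactly the law of a fault-free one. We construct a loss for which one such data point, if it is used, makes a spurious solution look correct to all the others.

**Ruling out hedging.** A learner might protect itself by blending the solutions of many groups of nodes. We show that every critical point of our loss depends decisively on many individual nodes, so that blending does not help.

**Borrowed ideas.** Sequential hard instances and the thinning of informative samples come from Carmon et al. (2020) and Arjevani et al. (2023). Detecting overfitting through correlation scores is the fingerprinting method of Hardt & Ullman (2014) and Steinke & Ullman (2015); Elder (2016) studies a Bayesian setting. Amir et al. (2021) also make iterates carry information about the sample. Lemma 1 is in the spirit of the reductions between continuous local search and gradient descent (Daskalakis & Papadimitriou, 2011; Fearnley et al., 2021). Our multi-scale progress function was suggested by the tree embedding of Bourgain (1986). The upper bound combines two standard defenses, subsampling (Blanc et al., 2022) and the median of means (Hsu & Sabato, 2016).

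### 1.3 Paper Organization

Section 2 defines the problem. Section 3 gives the algorithm and states the results. Section 4 explains the lower bound, and Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Problem Statement

At most $f<n$ of the $n$ nodes are faulty. Each correct node stores $m$ independent samples from $\mathcal D$. The protocol knows $q,n,f,m,\beta,L,\Delta,\sigma$, but not $\mathcal D$.

**Communication model.** Nodes exchange messages over authenticated asynchronous pairwise channels. Message sizes and local computation are unrestricted.

**Robustness.** The adversary reads all datasets, messages and past coin flips. It controls the faulty nodes and the message delays.

**Definition 1.** A protocol is *$(f,\epsilon,\beta)$-resilient* if, for every $\mathcal D$ satisfying the assumptions below and every adversary, each correct node $i$ outputs $\hat\theta^{(i)}$ such that $\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$ with probability at least $1-\beta$.

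**Assumption 1 (Smoothness).** $\nabla Q$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $\theta$, $\nabla q(\theta,x)$ is an unbiased estimate of $\nabla Q(\theta)$ with variance at most $\sigma^2$.

**Assumption 3 (Initial gap).** $Q(0)-\inf Q\le\Delta$.

The data is homogeneous, so our lower bounds also hold under any heterogeneity assumption. Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$n_{\rm eff}:=1+\frac n{1+f/\beta},\qquad S:=m\,n_{\rm eff}.$$

## 3 Random Committees

### 3.1 Description

Let $H=\max\{1,\lceil 4f/\beta\rceil\}$. If $H>n$, each node performs the training phase on its own data and outputs the result. Otherwise, we fix $H$ disjoint committees of $\lfloor n/H\rfloor$ nodes.

**Training phase.** Each committee makes one pass of gradient descent over its data, with median-of-means gradient estimates (Appendix B). The state is handed from member to member, and the last member broadcasts the result.

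**Selection phase.** Each correct node waits for the results of $H-f$ committees. It then outputs one of them uniformly at random.

### 3.2 Computation & Communication Costs

Each data point is used for at most one gradient. Each node sends logarithmically many vectors to its successor, and each committee makes one broadcast. No raw data is exchanged.

### 3.3 Convergence & Robustness

> **Theorem 1.** For all $0\le f<n$ and $0<\beta\le1/2$, the above protocol is $(f,\epsilon,\beta)$-resilient with
> $$\epsilon= C\log(nm/\beta)\Big(\sqrt{L\Delta\sigma^2/S}+L\Delta/S\Big).$$

Our main result is the converse.

> **Theorem 2.** Let $0\le f<n$, $m\ge1$, $0<\beta\le1/128$ and $L,\Delta,\sigma>0$. There exist a dimension $d$, a finite set $\mathcal X$ and a loss $q$ for which every $(f,\epsilon,\beta)$-resilient protocol has
> $$\epsilon\ \ge\ \frac{\min\big\{\sigma^2,\ L\Delta,\ \sqrt{L\Delta\sigma^2/S}\big\}}{\log^C(nm/\beta)}.$$
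> This remains true if the network is synchronous, a trusted server is available, the faulty set is chosen before the data is drawn, and the faulty nodes follow the protocol on fabricated datasets.

The output $0$ always achieves $2L\Delta$, so the two theorems match when the noise dominates.

**Corollary 1.** If $\beta\le1/128$ and $\sigma^2\ge L\Delta/S$, the minimax error is $\min\{L\Delta,\sqrt{L\Delta\sigma^2/S}\}$, up to factors polylogarithmic in $nm/\beta$.

**Linear overhead.** Farhadkhani et al. (2023) define resilience by $\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$. By Markov's inequality and Theorem 2 with $\beta=1/128$, on stored data this requires
$$\epsilon\in\tilde\Omega\Big(\min\Big\{\sigma^2,\ L\Delta,\ \sqrt{\tfrac{L\Delta\sigma^2}{m}\cdot\tfrac{1+f}{n}}\Big\}\Big).$$
The last term is the rate whose tightness was conjectured.

**Learning without trusted data.** The term $1$ in $n_{\rm eff}$ reflects the fact that a correct node can trust itself. A server has no such fallback.

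> **Theorem 3.** Let $1\le f<n$, $m\ge 1$ and $L,\Delta,\sigma>0$. There is a loss such that, for every estimator $\hat\theta$ computed from the $n$ datasets, some admissible distribution and some poisoning of at most $f$ datasets give
> $$\|\nabla Q(\hat\theta)\|^2\ge\min\{\sigma^2,L\Delta\}/\log^C(4nm)$$
> with probability at least $f/(100n)$.

## 4 Lower Bound Analysis

### 4.1 Words That Consume Samples

A solution of our instance spells a word of $K$ letters. Each letter contains a sign vector and declares its correlation, or *score*, with a hidden vector that depends on the preceding letters. A data point reveals noisy copies of the hidden vectors along the word. It stops doing so, or *dies*, as soon as its own score differs from a declared one.

The posterior mean of a hidden vector is shrunk towards zero. If all live points agreed with the declared score, the true score would therefore be smaller than declared. So some point must die at every letter to make up the difference. The balance holds only if the learner knows whether that point is genuine. Each node used in this way is thus a bet, which is lost with probability about $f/n$.

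### 4.2 From Programs to Losses

We need a loss whose critical points all spell valid words. We first write a Lipschitz program that lengthens words while decreasing a potential. We then compile the program into a smooth loss, using a periodic clock coordinate that selects the instruction being executed. The Lipschitz constants remain polylogarithmic in $K$. This allows us to make informative samples rare without violating Assumption 2.

### 4.3 Preventing Hedging

A parameter can encode a mixture of words built by different committees, and most of these words would be valid. To exclude this, the program also computes repeated tensor cubes of the mixture and checks that they are valid. Tensoring amplifies the weight of rarely used nodes. We deduce that the output depends on as many bets as a single word does.

## 5 Concluding Remarks

On stored data, the optimal defense is essentially to hope that a random committee is clean. No amount of inspection or cross-validation improves on it in the worst case.

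Our results have four limitations.

- They do not settle the conjecture for an adversary that cannot see future samples.
- The dimension of the hard instance is exponential in a power of $nm/\beta$. Some dependence on dimension is unavoidable, in view of the low-dimensional guarantees of Yin et al. (2018).
- Theorem 1 holds in probability, and we do not know the minimax error in expectation.
- The upper bound assumes homogeneous data.

---

# Appendix

**Organization.** Appendix A proves Theorems 2 and 3. Appendix B proves Theorem 1.

## A Proof of the Lower Bounds

### A.1 Skeleton of the Proof

The proof has four steps.

- **Step-I:** Compiling programs into smooth losses.
- **Step-II:** Writing a program that stops only at certificates.
- **Step-III:** Analyzing the posterior.
- **Step-IV:** Ruling out hedging.

**Notation.** Fix integers $N\ge nm$ and $K=2^J-1\le N$, with $N$ above a large absolute constant. We write *polylog* for a quantity bounded by $\log^CN$. Let
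$$G=J+2,\qquad \tau=N^{-8},\qquad \bar\tau=N^{-6},\qquad j^*=\lceil2\log_2N\rceil,$$
and let $D=4^\ell$ be the least power of $4$ that is at least $N^{40}$. We set $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$ and $\operatorname{clip}(w)=w/\max\{1,\|w\|\}$. Both maps are 1-Lipschitz. Products of vectors are entrywise.

**Words.** A *letter* is a triple $(b,h,s)\in[D^2]\times\{\pm1\}^D\times(\tau\mathbb Z\cap[\frac14,2])$. A *word* $a$ is a sequence of $|a|\le K$ letters $(b_t,h_t,s_t)$, with prefixes $a_{<t}$ and $a_{\le t}$. It is *full* if $|a|=K$.

A *slot* is a pair $(a,b)$ with $|a|<K$ and $b\in[D^2]$. An *array* $y$ assigns a vector $y_{a,b}\in[-1,1]^D$ to each slot. Define
$$\operatorname{err}_y(a,t)=\tfrac1D\langle h_t,y_{a_{<t},b_t}\rangle-s_t,\qquad \operatorname{def}_y(a)=\max_{t\le|a|}|\operatorname{err}_y(a,t)|,$$
with defect $0$ for the empty word.

**Data.** The hidden array $v$ has independent uniform entries in $[-1,1]$. A word is *valid* if $\operatorname{def}_v(a)\le\bar\tau$.

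To draw $x\sim\mathcal D_v$, first draw an array $Y$ with independent entries. Each entry is the average of $N$ independent signs whose mean is the corresponding entry of $v$. Then replace $Y_{a,b}$ by $0$ whenever $\operatorname{def}_Y(a)>\bar\tau$. By considering the shortest prefix whose defect exceeds $\bar\tau$, we see that
$$\operatorname{def}_x(a)=\operatorname{def}_Y(a)\ \text{ if }\operatorname{def}_Y(a)\le\bar\tau,\qquad \operatorname{def}_x(a)>\bar\tau\ \text{ otherwise.}\tag{1}$$

A slot is *typical* if $\|v_{a,b}\|_1\ge0.4D$ and at most $2N^{-1/4}D$ of its entries lie in $[-N^{-1/4},N^{-1/4}]$. The array $v$ is *regular* if, for every $a$, at most a fraction $1/N$ of the slots $(a,b)$ are atypical.

By Hoeffding's inequality, a slot is atypical with probability at most $1/(2N)$. A given $a$ then violates regularity with probability at most $e^{-D^2/(2N^2)}$. There are $e^{O(ND)}$ words, so $v$ is regular with probability at least $1-1/N$.

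#### Step-I: Compiling programs

Let $\Lambda\ge10$. A *$\Lambda$-program* $\Pi$ acts on a state $u$ and registers $r_1,\dots,r_I$, all in Euclidean spaces. We require $I\le\Lambda$ and that $r_I$ lie in the same space as $u$. The program consists of:

- a $\Lambda$-Lipschitz potential $V(u)$ that is bounded below;
- for each register $r_i$, a $\Lambda$-Lipschitz *target* $g_i(u,r_{<i})$ of norm at most $\Lambda$.

Let $\rho_i=\|r_i-g_i(u,r_{<i})\|$. A parameter $\theta=(u,r_1,\dots,r_I,\chi)$ also includes a real *clock* $\chi$. It is *accurate* if $\sum_i\rho_i\le1/\Lambda$. It is *blocked* if it is accurate and $V(u+r_I)>V(u)-1/\Lambda$.

A program $\Pi'$ on the same spaces is *$\eta$-close* to $\Pi$ at $\theta$ if their targets at $\theta$, and their potentials at $u$ and $u+r_I$, differ by at most $\eta$.

> **Lemma 1.** One can assign to each $\Lambda$-program $\Pi$ a function $q_\Pi$ such that:
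>
> (a) $q_\Pi$ and $\nabla q_\Pi$ are $\Lambda^C$-Lipschitz, and $q_\Pi(0)-\inf q_\Pi\le\Lambda^C(1+V(0)-\inf V)$.
>
> (b) If $\theta$ is not blocked for $\Pi$, there is a unit vector $e$ such that $\langle\nabla q_{\Pi'}(\theta),e\rangle\le-1/2$ for every $\Lambda$-program $\Pi'$ that is $\Lambda^{-C}$-close to $\Pi$ at $\theta$.

#### Step-II: Certificates

Our programs include registers $z_0,\dots,z_{j^*}$, where $z_j$ is indexed by the $3^j$-tuples of full words. Let $\mu_j$ be the probability law proportional to $z_j^2$.

We call $\theta$ *coherent* if all $z_j\ne0$ and $\mathrm{TV}(\mu_{j+1},\mu_j^{\otimes3})\le1/100$ for all $j<j^*$. It is a *certificate for $v$* if, in addition, each $\mu_j$ gives mass at least $0.999$ to tuples of valid words.

> **Lemma 2.** There are $\Lambda=\mathrm{polylog}$ and $\Lambda$-programs $\Pi_y$, indexed by arrays and defined on common spaces, such that:
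>
> (a) $V(0)-\inf V\le\Lambda K$.
>
> (b) If $v$ is regular and $\theta$ is blocked for $\Pi_v$, then $\theta$ is a certificate for $v$.
>
> (c) If $v$ is regular and $x\sim\mathcal D_v$, then at any fixed input the potentials and targets of $\Pi_x$ and $\Pi_v$ differ by at most $N^{-1/4}\,\mathrm{polylog}$ in mean square.

#### Step-III: The posterior

Suppose that the nodes hold at most $N$ arrays in total. An array $x$ *dies at stage $t$* of a full word $a$ if $\operatorname{def}_x(a_{<t})\le\bar\tau<\operatorname{def}_x(a_{\le t})$. Let $c_{t,i}(a)$ be the sum of $\operatorname{err}_x(a,t)$ over the arrays of node $i$ that die at stage $t$.

For $\mathcal B\subseteq[n]$, the word $a$ is *$\mathcal B$-plausible* if
$$\Big|\sum_{i\notin\mathcal B}c_{t,i}(a)-\frac{2s_t}N\Big|\le N^{-4}\quad\text{for all }t\le K.\tag{2}$$
Node $i$ is *pivotal* for $a$ if $|c_{t,i}(a)|>2N^{-4}$ for some $t$.

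> **Lemma 3.**
>
> (a) Suppose that $v$ is distributed according to its posterior given the arrays of the nodes outside $\mathcal B$. A full word that is not $\mathcal B$-plausible is valid with probability at most $N^{-28}$.
>
> (b) If $i$ is pivotal for $a$, then $a$ is not both $\mathcal B$-plausible and $(\mathcal B\triangle\{i\})$-plausible.
>
> (c) If $a$ is $\mathcal B$-plausible for some $\mathcal B$, then some array dies at every stage. If, moreover, each node holds at most $\bar m$ arrays, then $a$ has at least $\lceil K/\bar m\rceil$ pivotal nodes.

#### Step-IV: Hedging

Fix the arrays and a parameter $\theta$. If $\theta$ is coherent, let $\mathcal A$ be the family of sets $\mathcal B$ such that each $\mu_j$ gives mass at least $1-1/400$ to tuples of $\mathcal B$-plausible words. Otherwise, let $\mathcal A=\emptyset$.

> **Lemma 4.** Suppose that $\mathcal A\neq\emptyset$ and that each node holds at most $\bar m$ arrays. There are at least $\lceil K/\bar m\rceil$ nodes $i$ that hold an array and such that $\mathcal A$ contains no pair $\mathcal B$, $\mathcal B\triangle\{i\}$.

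### A.2 Proof of Theorems 2 and 3

**The loss.** Let $q_0(\cdot,x)=q_{\Pi_x}$ and $Q_v=\mathbb E_{x\sim\mathcal D_v}q_0(\cdot,x)$. By Lemmas 1(a) and 2(a), for some $\Lambda_1=\mathrm{polylog}$, each $q_0(\cdot,x)$ is $\Lambda_1$-Lipschitz and $\Lambda_1$-smooth, with initial gap at most $\Lambda_1K$. The same bounds hold for $Q_v$.

Let $v$ be regular, and suppose that $\theta$ is not a certificate for $v$. By Lemma 2(b), $\theta$ is not blocked for $\Pi_v$. Let $e$ be the direction given by Lemma 1(b). By Lemma 2(c) and Markov's inequality, $\langle\nabla q_0(\theta,x),e\rangle\le-1/2$ except with probability $N^{-1/4}\,\mathrm{polylog}$. Since $\|\nabla q_0\|\le\Lambda_1$, we obtain
$$\|\nabla Q_v(\theta)\|\ge1/4.\tag{3}$$

Fix $p\in(0,1]$. A data point is an array drawn from $\mathcal D_v$ with probability $p$, and a blank otherwise. Let
$$\gamma^2=\frac{\min\{L\Delta/K,\ p\sigma^2\}}{\Lambda_1^2},\qquad \lambda=\frac{\gamma\Lambda_1}L,\qquad q(\theta,x)=\frac{\gamma\lambda}p\,q_0(\theta/\lambda,x),$$
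with $q=0$ on blanks. Then $Q$ is $L$-smooth, its gap is at most $\gamma^2\Lambda_1^2K/L\le\Delta$, and the variance is at most $\gamma^2\Lambda_1^2/p\le\sigma^2$. By (3), for regular $v$,
$$\|\nabla Q(\theta)\|^2\ge\gamma^2/16\quad\text{unless }\theta/\lambda\text{ is a certificate for }v.\tag{4}$$

**The attack.** Assume $f\ge1$. Let $p_+=1-(1-p)^m\le\min\{1,mp\}$ and $\delta=\min\{f/(2n),\,p_+/4\}$. Node 1 is correct. Every other node joins the faulty set $\mathcal B$ independently with probability $\delta$.

Each faulty node draws its pattern of blanks as a correct node would, but conditioned on holding at least one array. The adversary then draws $v'$ from the posterior of $v$ given the correct data. It fills the non-blank faulty positions with independent samples from $\mathcal D_{v'}$.

All nodes follow the protocol under a fixed synchronous schedule. The output of node 1 is therefore a function of the pooled data $X$ and of independent coins, on which we condition. Let $\theta$ be this output divided by $\lambda$. Two facts hold.

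(i) Given $(X,\mathcal B)$, the law of $v$ is its posterior given the correct data. Indeed, the faulty data is conditionally independent of $v$.

(ii) Given $\mathcal B$ and the patterns, $v'$ follows the prior and all the arrays are i.i.d. from $\mathcal D_{v'}$. Their joint law thus does not depend on $\mathcal B$. Hence, given $X$, the nodes $i\neq1$ that hold an array are faulty independently with probability
$$\delta'=\frac\delta{\delta+(1-\delta)p_+}\in\Big[\frac\delta{2p_+},\frac14\Big],$$
and the other nodes are correct.

**The failure probability.** Suppose that $\mathcal B\notin\mathcal A$. If $\theta$ is not coherent, it is not a certificate. Otherwise, some $\mu_j$ gives mass above $1/400$ to tuples that contain an implausible word. For $\theta$ to be a certificate, a mass of at least $1/1000$ of these tuples must consist of valid words. By (i), Lemma 3(a) and Markov's inequality, this has probability at most $1000N^{-28}$. Therefore,
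$$\Pr[\theta\text{ is not a certificate}\mid X,\mathcal B]\ge1/2\quad\text{whenever }\mathcal B\notin\mathcal A.\tag{5}$$

Let $\bar m=\lceil6mp+\log_2(4n)\rceil+1$ and $g=\lceil32\beta/\delta'\rceil$. As $\beta\le1/128$, we have $g\delta'\le1/2$. Let $K$ be the least integer of the form $2^J-1$ that is at least $(g+1)\bar m$.

The number of arrays at a node is stochastically dominated by $1+\mathrm{Bin}(m,p)$, and $\Pr[\mathrm{Bin}(m,p)\ge t]\le2^{-t}$ for $t\ge6mp$. So, with probability at least $3/4$, every node holds at most $\bar m$ arrays. Also, $\Pr[|\mathcal B|\le f-1]\ge1/2$ by Markov's inequality. These two events hold together with probability at least $1/4$.

Fix $X$ satisfying the first event. We claim that
$$\Pr[\mathcal B\notin\mathcal A,\ |\mathcal B|\le f\mid X]\ \ge\ \frac{g\delta'}2\,\Pr[|\mathcal B|\le f-1\mid X].\tag{6}$$
This is clear if $\mathcal A=\emptyset$. Otherwise, choose a set $\mathcal G$ of $g$ nodes given by Lemma 4, all different from node 1. Condition on $\mathcal B_0=\mathcal B\setminus\mathcal G$, and assume $|\mathcal B_0|\le f-1$. Either $\mathcal B_0\notin\mathcal A$, or $\mathcal B_0\cup\{i\}\notin\mathcal A$ for every $i\in\mathcal G$.

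By (ii), $\mathcal B\cap\mathcal G$ is empty with probability $(1-\delta')^g\ge1/2$. It is a singleton with probability $g\delta'(1-\delta')^{g-1}\ge g\delta'/2$. This proves (6).

Combining (5) and (6), with probability at least $g\delta'/16\ge2\beta$ we have $|\mathcal B|\le f$ and $\theta$ is not a certificate. Discarding irregular $v$ costs at most $1/N$, and we will take $N>1/\beta$. Hence there exist a regular $v$ and a set $\mathcal B$ of size at most $f$ for which the conditional failure probability exceeds $\beta$. For this pair, the correct data is i.i.d., and the faulty data is a randomized function of it. By (4), resilience requires $\epsilon\ge\gamma^2/16$.

**The case $f=0$.** Let $K$ be the least integer of the form $2^J-1$ above $4nmp$. With probability at least $3/4$, there are fewer than $K$ arrays in total. Each array dies at most once, so no word is plausible by Lemma 3(c). By (5), the failure probability with regular $v$ is at least $3/8-1/N>\beta$.

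**Choice of parameters.** For $f\ge1$, we have $1/\delta'\le8+4p_+n/f$, and thus $g\le3+128\beta p_+n/f$. Since $(1+mp)p_+\le2mp$, we obtain
$$K\le C\log(2n)\,(1+pS).$$
This bound also holds for $f=0$. We may therefore take $N=\lceil C(nm/\beta)^2\rceil$.

Let $p$ be the point of $[1/S,1]$ closest to $\sqrt{L\Delta/(\sigma^2S)}$. Then
$$\gamma^2\ \ge\ \frac{\min\{L\Delta/(pS),\ p\sigma^2\}}{\mathrm{polylog}}\ \ge\ \frac{\min\{\sigma^2,\ L\Delta,\ \sqrt{L\Delta\sigma^2/S}\}}{\mathrm{polylog}}.$$
This proves Theorem 2.

**Proof of Theorem 3.** Take $p=K=g=1$ and $N=\lceil Cnm\rceil$, and allow node 1 to be faulty like the others. Then $\delta'=\delta\ge f/(4n)$. Lemma 4 with $\bar m=m$ supplies the single node needed for (6). The failure probability is at least $f/(64n)-1/N\ge f/(100n)$, and $\gamma^2=\min\{L\Delta,\sigma^2\}/\Lambda_1^2$. ∎

### A.3 Proof of Lemma 1

**A Lipschitz loss.** Let $A=10\Lambda^2(I+1)$ and $W=5\Lambda^3A$. In this paragraph, every register is first projected onto the ball of radius $4\Lambda$, so that $\rho_i\le5\Lambda$. Define $\rho_0=\|r_I\|$ and
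$$B_0=AV(u+r_I),\qquad B_i=AV(u)+W\sum_{1\le j<i}\rho_j-10\Lambda i\quad(1\le i\le I).$$
For $0\le s\le3$, let
$$E_i(s)=B_i-s+\big(1+W\operatorname{sat}(s-1)\big)\rho_i.$$
For $3\le s\le4$, let $E_i(s)$ interpolate linearly between $E_i(3)$ and $E_{i+1}(0)$, with indices modulo $I+1$. Set $E(\theta)=E_i(s)$ when $\chi\equiv4i+s$ modulo $4(I+1)$.

Since $|V(u+r_I)-V(u)|\le4\Lambda^2$, the function $E$ is within $\Lambda^C$ of $AV(u)$. It is also $\Lambda'$-Lipschitz for some $\Lambda'=\Lambda^C$. Using the unprojected registers, we finally set
$$\tilde q=E+2\Lambda'\sum_i(\|r_i\|-2\Lambda)_+.$$

**Transitions go downhill.** Suppose that $\theta$ is not blocked and that all $\|r_i\|<3\Lambda$. We show that $E_{i+1}(0)-E_i(3)\le-2$ for every $i$.

- For $1\le i<I$, the difference is $\rho_{i+1}-\rho_i+3-10\Lambda\le-2$.
- For $i=0$, it is at most $A\Lambda\rho_0-W\rho_0+\rho_1+3-10\Lambda\le-2$.
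- For $i=I$, we use
$$V(u+r_I)-V(u)\le-1/\Lambda+5\Lambda^3\sum_{j\ge1}\rho_j.$$
This holds for accurate $\theta$ because $\theta$ is not blocked. For inaccurate $\theta$, the right side is at least $4\Lambda^2$. The difference is then at most $-A/\Lambda+\rho_0+10\Lambda I+3\le-2$.

**A descent direction.** Let $\theta$ be unblocked for $\Pi$, and let $\eta=\Lambda^{-C}$ with $C$ large. We find $e$ such that, for every $\eta$-close $\Pi'$, the function $\tilde q_{\Pi'}$ decreases along $e$ at rate at least $1/2$ throughout the ball of radius $\eta$ around $\theta$. On this ball, the targets, residuals and potentials of $\Pi'$ differ from those of $\Pi$ at $\theta$ by $O(\Lambda\eta)$. Write $\chi\equiv4i+s$.

*Case 1: some $\|r_j\|\ge3\Lambda$.* Move $r_j$ towards $0$. The penalty decreases at rate at least $1.9\Lambda'$, which dominates the change in $E$.

In the remaining cases, the projections are inactive on the ball.

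*Case 2: $s\in[1/2,5/2]$ and $\rho_i\ge1/(4W)$.* If $i\ge1$, move $r_i$ towards its target. This leaves $B_i$ and the target unchanged, and $\rho_i$ decreases at rate at least $0.9$. If $i=0$, move $(u,r_I)$ along $(r_I,-r_I)/(\sqrt2\|r_I\|)$. This leaves $B_0$ unchanged, and $\rho_0$ decreases at rate at least $0.6$. In both situations the penalty does not increase, because the register moves towards a point of norm at most $\Lambda$.

*Case 3: otherwise.* Increase $\chi$. The slope is $-1$ for $s\in[0,1]\cup[2,3]$. It is at most $-1$ on the transitions, by the previous paragraph. The ball meets $s\in[1,2]$ only if $\rho_i<1/(4W)$, and the slope there is at most $-1/2$.

**Smoothing.** We use the regularization of Lasry & Lions (1986). Let $\Lambda''=\Lambda^C$ bound the Lipschitz constant of $\tilde q$, and let $\nu=\eta/(10\Lambda'')$. Define
$$\tilde q_\nu(w)=\min_{w'}\Big\{\tilde q(w')+\frac{\|w-w'\|^2}{2\nu}\Big\},\qquad q_\Pi(\theta)=\max_w\Big\{\tilde q_\nu(w)-\frac{\|\theta-w\|^2}\nu\Big\}.$$
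The function $q_\Pi$ is $\Lambda''$-Lipschitz and within $\nu\Lambda''^2$ of $\tilde q$.

The function $q_\Pi+\|\cdot\|^2/\nu$ is convex, being a maximum of convex functions. The function $q_\Pi-\|\cdot\|^2/\nu$ is concave, being the maximum over $w$ of the jointly concave function
$$\Big(\tilde q_\nu(w)-\frac{\|w\|^2}{2\nu}\Big)-\frac{\|w-2\theta\|^2}{2\nu}.$$
Hence $\nabla q_\Pi$ is $(2/\nu)$-Lipschitz, which proves (a).

For (b), apply these definitions to $\Pi'$ and take $t>0$ small. Let $w$ attain the maximum at $\theta+te$, and let $w'$ attain the minimum at $w-te$. Then $\|w'-\theta\|\le3\nu\Lambda''<\eta/2$. Using $w'+te$ as a competitor gives $\tilde q_\nu(w)\le\tilde q_\nu(w-te)-t/2$. Consequently, $q_{\Pi'}(\theta+te)\le q_{\Pi'}(\theta)-t/2$. ∎

### A.4 Proof of Lemma 2

#### A.4.1 A doubling map

A sign vector must be turned into a coordinate index through steps with small Lipschitz constants. We do this by repeatedly doubling angles. For $\varphi\in\mathbb R^D$, let
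$$\kappa(\varphi)=\bigotimes_{i=1}^D(\cos\varphi_i,\sin\varphi_i)\in\mathbb R^{\{\pm1\}^D},$$
where the cosine corresponds to the sign $+1$. These are unit vectors. The partial derivatives $\partial_i\kappa$ are orthonormal, so $\kappa$ is 1-Lipschitz.

> **Lemma 5.** There is a 65-Lipschitz map $\Gamma$ on $\mathbb R^{\{\pm1\}^D}$, with $\|\Gamma(r)\|\le\|r\|$, that has the following property. If $c>0$ and $\varepsilon=\|r-c\kappa(\varphi)\|\le c/200$, then $\Gamma(r)=c'\kappa(2\varphi')$ with $|c'-c|\le\varepsilon$ and $\|\varphi'-\varphi\|\le6\varepsilon/c$.

*Proof.* Let $k=\kappa(\varphi)$ and let $k'$ be another point in the image of $\kappa$, at distance $t\le1/2$ from $k$. As $\langle k,k'\rangle=1-t^2/2>0$, we can write $k'=\kappa(\varphi+\xi)$ with all $|\xi_i|<\pi/2$. Let $T=\sum_i\tan^2\xi_i$. From $\prod_i(1+\tan^2\xi_i)=\langle k,k'\rangle^{-2}$ we get
$$\|\xi\|^2\le T\le2t^2.\tag{7}$$
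It follows that the map $\kappa(\varphi)\mapsto\kappa(2\varphi)$, which is well defined, is 4-Lipschitz.

Expanding the tensor product, the component of $k'$ orthogonal to $k$ and to all $\partial_i\kappa(\varphi)$ has squared norm at most $e^T-1-T\le T^2$. So the component of $k'-k$ orthogonal to the tangent space at $k$ has norm at most $t^2/2+2t^2\le3t^2$.

We now follow the classical argument for sets of positive reach (Federer, 1959). Let $U$ be the set of unit vectors within $1/100$ of the image of $\kappa$. Take $r,r'\in U$ with $\|r-r'\|\le1/4$, and let $k,k'$ be nearest points, at distance $t\le 1/2$. The vectors $r-k$ and $r'-k'$ are orthogonal to the respective tangent spaces. Hence
$$\langle r-r',k-k'\rangle\ge t^2-\tfrac6{100}t^2,$$
which gives $t\le2\|r-r'\|$. The nearest-point map on $U$ is therefore unique and 8-Lipschitz.

Compose it with the doubling of angles. By Kirszbraun's theorem, this 32-Lipschitz map extends to the whole space with the same constant. Clip the extension to obtain $\Gamma_1$, and set $\Gamma(r)=\|r\|\,\Gamma_1(r/\|r\|)$, with $\Gamma(0)=0$. This map is 65-Lipschitz.

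Under the hypothesis of the lemma, $r/\|r\|$ is within $2\varepsilon/c$ of $\kappa(\varphi)$. Its nearest point is thus within $4\varepsilon/c$ of $\kappa(\varphi)$. We conclude by (7), with $c'=\|r\|$. ∎

#### A.4.2 The program

Fix an array $y$.

**Weights.** For $1\le g\le G+j^*$, let
$$\omega_g(a)=\operatorname{sat}\big(G|a|+g-\operatorname{def}_y(a)/\tau\big).$$
These weights increase with $g$, and
$$\omega_g(a)>0\ \Longrightarrow\ \omega_{g+1}(a)=1\ \text{ and }\ \operatorname{def}_y(a)<\bar\tau-\tau.\tag{8}$$

**State.** The state is $u=(u_1,\dots,u_K)$, where $u_t$ is indexed by the words of length at least $t$. Let $P$ be the projection onto $\{\psi\ge0:\|\psi\|\le N^2\}$. Write $\psi=P(u)$ and $d_u=\|u-\psi\|$. Let $\psi_0$ be the indicator vector of the empty word, and define the masses
$$M_t=\sum_{g=1}^G\|\omega_g\psi_t\|.$$
For full words, let $\psi^*(a)=(\sum_t\psi_t(a)^2)^{1/2}$. We call $\psi$ *terminal* if $\|\omega_G\psi^*\|\ge1/(4G)$.

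**Potential.** Arrange $1,\dots,K$ in the complete binary search tree, whose leaves have height $1$. For a vertex $t$ of height $j$, let $R_t=2^j$ and $\varsigma_t=\operatorname{sat}(M_t/R_t-1)$. With $\Delta_j=3j2^j$, define recursively
$$F_t=\min\{M_t,3R_t\}+(1-\varsigma_t)F_{\rm left}+\varsigma_t(\Delta_{j-1}+F_{\rm right}),$$
where missing children count as $0$. Let $F$ be the value at the root.

By induction, $0\le F_t\le\Delta_j$, and $F$ is non-decreasing in every mass. The $\ell_\infty$-Lipschitz constant grows by at most $1+2\Delta_{j-1}/2^j\le3j$ at height $j$. So $F$ is $3J^2$-Lipschitz in the masses. We set
$$V(u)=-F+6J^3G^2\,d_u.$$
Then $V(0)-\inf V\le\Delta_J\le6JK$, which proves (a).

Consider the random walk from the root that turns right at $t$ with probability $\varsigma_t$. Let $\pi_t$ be the probability that it visits $t$. We have $\sum_t\pi_t=J$, and $M\mapsto\pi$ is $J^2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Define
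$$\alpha_t=\pi_t\operatorname{clip}\big(\omega_G(\psi_{t-1}+\psi_t)|_{\{|a|<K\}}\big),\qquad w^{\rm amp}_t=\pi_t\sum_{g=2}^G\operatorname{clip}(\omega_g\psi_t).$$

**Extension registers.** The registers $\zeta_0,\dots,\zeta_\ell$ have one block in $\mathbb R^{\{\pm1\}^D}$ for each triple $(t,a,b)$ with $t-1\le|a|<K$. Let $\varphi(y_{a,b})$ have entries $0$ where $y_{a,b}\ge0$, and $\pi/2$ elsewhere. The target of $\zeta_0$ has blocks
$$\frac{\alpha_t(a)}D\,\kappa\big(2^{-\ell}\varphi(y_{a,b})\big).$$
Its norm is $\|\alpha\|\le J$. Let $\bar\zeta_i$ be the projection of $\zeta_i$ onto the ball of radius $2J$. The target of $\zeta_{i+1}$ is obtained by applying $\Gamma$ to each block of $\bar\zeta_i$.

The new words are given by
$$w^{\rm new}_t\big(a\cdot(b,h,s)\big)=\omega_{G+1}(a)\,\big|\bar\zeta_\ell(t,a,b,h)\big|\,\Big(1-\frac{|\langle h,y_{a,b}\rangle/D-s|}\tau\Big)_+.$$
The squares of the last factor sum to at most $1$ over $s$. Hence $w=w^{\rm new}+w^{\rm amp}$ is non-negative and has norm at most $2JG$.

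**Certificate registers.** For a tuple $T$, let $\Omega_j(T)=\min_{a\in T}\omega_{G+j}(a)$. The target of $z_0$ is $\operatorname{clip}(4G\,\omega_G\psi^*)$. The target of $z_{j+1}$ is $\Omega_{j+1}\cdot\operatorname{clip}(2z_j)^{\otimes3}$.

**Last register.** The target of $r_I$ is
$$P\big(\psi+(1-d_u)_+w\big)-\psi+\operatorname{clip}(\psi-u).$$

The number of registers, the norms of the targets and all Lipschitz constants are polylog, uniformly in $y$. We take $\Lambda=\mathrm{polylog}$ above all of them, and also above $4000G$ and $128G(1+\operatorname{Lip}V)$.

#### A.4.3 Proof of (b)

Let $y=v$ be regular and let $\theta$ be accurate. We first assume that $\psi$ is not terminal, and show that $\theta$ is not blocked.

**The frontier.** There is a vertex $t$ such that
$$\pi_t=1,\qquad M_t\le2R_t,\qquad\max\{M_{t-1},M_t\}\ge1.\tag{9}$$
To see this, follow the walk as long as it is deterministic. If it meets a vertex with $0<\varsigma_t<1$, that vertex satisfies (9).

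Otherwise, the walk leaves the tree between some $t-1$ and $t$. Either $t=1$, and $M_0=G$, or the walk turned right at $t-1$. In both cases $M_{t-1}\ge1$. We cannot have $t=K+1$, since $M_K\ge1$ would make $\psi$ terminal. So the walk turned left at $t$, and (9) holds.

By (9), one of $\omega_G\psi_{t-1}$ and $\omega_G\psi_t$ has norm at least $1/G$. Its part on full words has norm below $1/(4G)$. Hence $\|\alpha_t\|\ge1/(2G)$.

**New words are valid.** We claim that
$$\|\omega_1w^{\rm new}_t\|\ge1/(8G).\tag{10}$$
By accuracy, $\|\zeta_i\|\le J+1/\Lambda$, so $\bar\zeta_i=\zeta_i$. For a block $(t,a,b)$, let $c=\alpha_t(a)/D$, and let $\varepsilon$ be the sum of the norms of its residuals in $\zeta_0,\dots,\zeta_\ell$. By Minkowski's inequality, $\sum\varepsilon^2\le\Lambda^{-2}$, where the sum is over blocks.

Call the block *good* if $c>0$, $\varepsilon\le c/1000$ and the slot $(a,b)$ is typical. By regularity,
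$$\sum_{\rm good}c^2\ \ge\ \frac{\|\alpha_t\|^2}2-\frac{10^6}{\Lambda^2}\ \ge\ \frac1{16G^2}.$$

For a good block, apply Lemma 5 successively $\ell$ times. It shows that the block of $\zeta_\ell$ is within $c/1000$ of $c'\kappa(\varphi')$, where $c'\ge0.999c$ and
$$\|\varphi'-\varphi(v_{a,b})\|\le2^\ell\cdot\frac{6\varepsilon}{0.999c}\le\frac{\sqrt D}{100}.$$
Under the law $\kappa(\varphi')^2$, the expected Hamming distance from $h$ to the sign vector of $v_{a,b}$ is at most $\|\varphi'-\varphi(v_{a,b})\|^2\le D/10^4$. By Markov's inequality, the block has norm at least $0.9c$ on the vectors $h$ at distance at most $D/16$.

For such $h$, the score $\langle h,v_{a,b}\rangle/D$ lies in $[0.275,1]$. The squares of the last factor of $w^{\rm new}$ then sum to at least $1/2$ over $s$.

Since $c>0$, we have $\omega_G(a)>0$. So $\omega_{G+1}(a)=1$, and every resulting word has defect below $G(|a|+1)\tau$. Such a word has $\omega_1=1$. The block therefore contributes at least $c^2/4$ to $\|\omega_1w_t^{\rm new}\|^2$, which proves (10).

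**The mass increases.** Let $m_g=\|\omega_g\psi_t\|$. Adding $w\geq 0$ decreases none of the norms that define the masses. If $m_1<1/(16G)$, then (10) shows that $M_t$ increases by at least $1/(16G)$.

Otherwise, the $J+2$ numbers $\max\{1,m_g\}$ lie in $[1,2^{J+1}]$, by (9). So for some $g\ge2$, we have $\max\{1,m_g\}\le2\max\{1,m_{g-1}\}$. By (8), $\omega_{g-1}\omega_g=\omega_{g-1}$. Adding $w_t^{\rm amp}$ thus increases $m_{g-1}$ by at least
$$\frac{m_{g-1}}{\max\{1,m_g\}}\ge\frac{\min\{1,m_{g-1}\}}2\ge\frac1{32G}.$$

Since $\pi_t=1$ and $M_t\le2R_t$, increasing $M_t$ alone by $1/(32G)$ increases $F$ by at least as much. By monotonicity,
$$F(\psi+w)\ge F(\psi)+1/(32G).$$
The projection $P$ multiplies $\psi+w$ by a factor at least $1-2JG/N^2$. The function $F$ depends only on the capped masses $\min\{M_t,3R_t\}\le6N$. So the projection costs at most $\mathrm{polylog}/N$, and
$$F(P(\psi+w))\ge F(\psi)+1/(64G).$$

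**The potential decreases.** Let $u'$ be the sum of $u$ and the target of $r_I$.

If $d_u\ge1$, then $P(u')=\psi$ and $d_{u'}=d_u-1$, so $V$ decreases by at least $1$.

If $d_u<1$, then $u'=P(\psi+(1-d_u)w)$ is within $2JGd_u$ of $P(\psi+w)$. As $F$ is $3J^2G$-Lipschitz in $\psi$, the resulting loss is at most $6J^3G^2d_u$. This is exactly the penalty term of $V(u)$, which vanishes at $u'$.

In both cases, $V(u')\le V(u)-1/(64G)$. Since $\|u+r_I-u'\|\le1/\Lambda$, we get $V(u+r_I)\le V(u)-1/\Lambda$. So $\theta$ is not blocked.

**Blocked points are certificates.** If $\theta$ is blocked, it is accurate and, by the above, $\psi$ is terminal. The target of $z_0$ then has norm $1$. Write $\hat z_j=z_j/\|z_j\|$, and suppose inductively that $\|z_j\|\ge1/2$, so that $\operatorname{clip}(2z_j)=\hat z_j$.

The target of $z_j$ is supported on $\{\Omega_j>0\}$. Hence $\hat z_j$ has norm at most $2/\Lambda$ outside this set. By (8), the set consists of tuples of valid words, so $\mu_j$ gives them mass at least $0.999$.

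Also by (8), $\Omega_{j+1}=1$ on the cube of this set. The target of $z_{j+1}$ is thus within $4/\Lambda$ of $\hat z_j^{\otimes3}$. It follows that $\|z_{j+1}\|\ge1/2$ and $\|\hat z_{j+1}-\hat z_j^{\otimes3}\|\le10/\Lambda$. The total variation distance between the squares of two unit vectors is at most their Euclidean distance. So $\theta$ is coherent, and it is a certificate.

#### A.4.4 Proof of (c)

Superscripts indicate the array used. By (1) and (8), we have $\omega_g^x=\omega_g^Y$. A score $\langle h,Y_{a,b}\rangle/D$ is unbiased and has variance at most $1/(ND)$. Thus, for every word,
$$\mathbb E(\operatorname{def}_Y(a)-\operatorname{def}_v(a))^2\le\frac1D,\qquad\mathbb E(\omega^x_g(a)-\omega_g^v(a))^2\le N^{-24}.$$
Tuples have length at most $3^{j^*}\le N^4$, so $\mathbb E(\Omega_j^x(T)-\Omega_j^v(T))^2\le N^{-20}$.

Recall that $\|\psi\|\le N^2$. The potential, $\alpha$, $w^{\rm amp}$ and the targets of the $z_j$ are polylog-Lipschitz functions of the weighted vectors that appear in their definitions. They therefore differ by at most $N^{-20}\,\mathrm{polylog}$ in mean square.

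In $w^{\rm new}$, the factor $\omega_{G+1}^x(a)$ vanishes on erased slots, so we may replace $x$ by $Y$. For each $(a,b,h)$, the squared differences of the coefficients sum over $s$ to at most $10N^{-24}$ in expectation. This handles the last target. The targets of $\zeta_1,\dots,\zeta_\ell$ do not depend on the array.

It remains to treat the target of $\zeta_0$. As $\|\alpha^v\|\le J$, it suffices to bound, for each $a$ with $\omega_G^v(a)>0$, the average over $b$ of
$$\mathbb E\big\|\kappa(2^{-\ell}\varphi(x_{a,b}))-\kappa(2^{-\ell}\varphi(v_{a,b}))\big\|^2.$$
By (8) and Chebyshev's inequality, the slot is erased with probability at most $N^{-24}$. If it is not erased, the squared distance is at most $\pi^2/4$ times the fraction of entries where $Y_{a,b}$ and $v_{a,b}$ have different signs. For a typical slot, the expected fraction is at most $2N^{-1/4}+N^{-1/2}$, again by Chebyshev's inequality. Atypical slots contribute at most $4/N$. The average is therefore $O(N^{-1/4})$. ∎

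### A.5 Proof of Lemma 3

**(a)** By (1) and induction on the length of words, an array $Y$ produces $x$ if and only if it agrees with $x$ on the slots $(a,b)$ with $\operatorname{def}_x(a)\le\bar\tau$. The likelihood of $x$ is thus a product of binomial likelihoods over these slots. Consequently, the entries of $v$ remain independent under the posterior.

Let $t$ be a stage at which (2) fails. Let $\mathcal L$ be the collection of arrays held outside $\mathcal B$ with $\operatorname{def}_x(a_{<t})\le\bar\tau$. By Laplace's rule of succession, the posterior mean of $v_{a_{<t},b_t}$ is
$$\frac{\sum_{x\in\mathcal L}x_{a_{<t},b_t}}{|\mathcal L|+2/N}.$$
The posterior mean of $\operatorname{err}_v(a,t)$ is therefore
$$\frac{\sum_{x\in\mathcal L}\operatorname{err}_x(a,t)-2s_t/N}{|\mathcal L|+2/N}.$$
The arrays that survive stage $t$ contribute at most $N\bar\tau=N^{-5}$ to the numerator in absolute value. Those that die contribute $\sum_{i\notin\mathcal B}c_{t,i}(a)$. As (2) fails, the mean has absolute value at least
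$$\frac{N^{-4}-N^{-5}}{N+1}\ge2\bar\tau.$$
The posterior variance is at most $1/D$. By Chebyshev's inequality, $|\operatorname{err}_v(a,t)|\le\bar\tau$ has probability at most $1/(D\bar\tau^2)\le N^{-28}$.

**(b)** Changing the status of $i$ changes one of the sums in (2) by more than $2N^{-4}$.

**(c)** Since $s_t\ge1/4$, each sum in (2) is at least $1/(2N)-N^{-4}>2nN^{-4}$. So at every stage, some node has $|c_{t,i}(a)|>2N^{-4}$, and one of its arrays dies at that stage. An array dies at most once, so each node accounts for at most $\bar m$ stages. ∎

### A.6 Proof of Lemma 4

A node is pivotal for a tuple if it is pivotal for one of its words. Call node $i$ *heavy* if, for some $j$, it is pivotal for a $\mu_j$-random tuple with probability above $1/100$. Heavy nodes hold at least one array.

If both $\mathcal B$ and $\mathcal B\triangle\{i\}$ belong to $\mathcal A$, then Lemma 3(b) bounds each of these probabilities by $2/400$. So no such pair exists for a heavy node. It remains to count the heavy nodes.

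Suppose that there are fewer than $\lceil K/\bar m\rceil$ of them. Let $U(T)$ be the set of non-heavy nodes that are pivotal for $T$. We show by induction that
$$\mu_j\big(|U(T)|\ge1.5^{\,j}\big)\ge0.9.\tag{11}$$
For $j=0$, this follows from $\mathcal A\ne\emptyset$ and Lemma 3(c).

For the inductive step, draw three independent tuples from $\mu_j$, with sets $U_1,U_2,U_3$. At least two of the sets have size at least $1.5^{\,j}$, except with probability $3(0.1)^2=0.03$.

For $i<i'$, each element of $U_i$ belongs to $U_{i'}$ with conditional probability at most $1/100$. By Markov's inequality, $|U_i\cap U_{i'}|>|U_i|/2$ has probability at most $0.02$. There are three such pairs.

Hence $|U_1\cup U_2\cup U_3|\ge1.5^{\,j+1}$, except with probability $0.09$. Replacing $\mu_j^{\otimes3}$ by $\mu_{j+1}$ costs at most $0.01$, by coherence. This proves (11).

Finally, $1.5^{\,j^*}>N\ge n$, so (11) is impossible for $j=j^*$. ∎

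## B Proof of Theorem 1

**Training on clean data.** Consider a committee of correct nodes, or a correct node training alone. It has $S'$ samples in total, and $S/C\le S'\le nm$ by the choice of $H$. Let $k=\lceil8\log(2S'/\beta)\rceil$.

If $S'<k$ or $L\Delta\le\sigma^2/S'$, it returns $0$. Since $\|\nabla Q(0)\|^2\le2L\Delta$, the claimed bound holds.

Otherwise, it performs
$$T=\min\Big\{\lfloor S'/k\rfloor,\ \big\lceil\sqrt{L\Delta S'/\sigma^2}\big\rceil\Big\}$$
steps $\theta_{t+1}=\theta_t-g_t/L$ from $\theta_0=0$. At each step, it computes $k$ gradient averages on unused batches of size $b=\lfloor S'/(kT)\rfloor$. The estimate $g_t$ is the average that is the center of the smallest ball containing more than half of the averages. The result is the iterate with the smallest $\|g_t\|$.

Each average is within $2\sigma/\sqrt b$ of $\nabla Q(\theta_t)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$, more than half of them are this close at every step. On this event,
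$$\|g_t-\nabla Q(\theta_t)\|\le\varepsilon:=6\sigma/\sqrt b\quad\text{for all }t.$$
Smoothness then gives
$$Q(\theta_{t+1})\le Q(\theta_t)-\frac{\|g_t\|^2}{4L}+\frac{\varepsilon^2}L.$$
Summing over $t$, the result has squared gradient norm at most
$$\frac{8L\Delta}T+10\varepsilon^2\le Ck\Big(\sqrt{L\Delta\sigma^2/S'}+L\Delta/S'\Big).$$

**Selection.** At most $f$ committees contain a faulty node. The others terminate, so every correct node receives $H-f$ results. The result of a clean committee depends only on that committee's data. The expected number of clean committees that violate the above bound is therefore at most $H\beta/2$, whatever the adversary does.

A node flips its coin after its $H-f$ results are fixed. It thus fails with probability at most
$$\frac{f+H\beta/2}{H-f}\le\frac{\beta/4+\beta/2}{1-\beta/4}\le\beta.\qquad∎$$
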